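# Exact Delay Constants for Hierarchical Mixture Detection of Small Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical mixture (H-Mix) method of Marangoni-Simonsen and Xie searches a sequence of Erdős–Rényi graphs for an emerging community by discarding one node at a time. It was designed to keep the mixture method from reacting to scattered active edges. We ask whether it also gains speed. We take fixed, known edge probabilities and a community of known size $s=N^{\beta+o(1)}$, $0<\beta<1/2$, among $N\to\infty$ nodes. With mixture parameter $\alpha=s/N$ and a suitable window and threshold, H-Mix has delay $(c^*+o(1))\log N$ for an explicit constant $c^*$. Every rule that treats the edges symmetrically, including the mixture method, needs at least twice as long if its average run length is of larger order than $\log N$. No choice of edge score lets node removal locate the community with a constant smaller than $c^*$. For every $\alpha=N^{-a+o(1)}\le1/2$, we also determine, apart from boundary cases, the logarithmic window lengths at which H-Mix locates the community. When $\alpha$ is the fraction of community edges, the noise creates false communities of its own. For some parameters, H-Mix then finds the community, loses it as the window grows, and finds it again.

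## I. Introduction

Marangoni-Simonsen and Xie [1] gave three procedures for detecting the emergence of a community in a stream of random graphs. Exhaustive search scans all candidate communities. The mixture method sums soft-thresholded likelihood ratios over all edges, so active edges that form no community can trigger it. H-Mix guards against such "false communities" by descending a dendrogram and summing only over the $s$ nodes that remain. In the six-node experiments of [1], H-Mix is also slightly faster than the mixture method. This suggests a question: how much time does the dendrogram save in a large network?

Earlier delay theory concerns other procedures. Exhaustive search is first-order optimal for a fixed network [2], and rates for general network changes appear in [3]. The mixture method descends from the multi-sensor rule of Xie and Siegmund [4]. For many Gaussian streams, Chan [5] found the optimal logarithmic delay; see also [6]. His constant comes from the sparse-mixture boundary of Ingster [7] and Donoho and Jin [8], which Cai and Wu [9] extended to other distributions.

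The dendrogram is a weighted form of greedy peeling [10], [11]. Feige and Ron [12] and Gheissari, Jagannath and Xu [13] showed that peeling, followed by a clean-up, finds planted cliques of size $C\sqrt N$. These are guarantees of success for bounded weights. Our community is much smaller than $\sqrt N$, the weights span polynomially many scales, and exact constants require proofs of failure as well. We know of no earlier delay analysis of H-Mix.

This paper proves three results for $s=N^{\beta+o(1)}$, $0<\beta<1/2$, and fixed edge probabilities.

1. Properly tuned, H-Mix has half the delay of the best rule that ignores how edges meet at nodes.
2. To first order, no edge score lets peeling locate the community sooner.
3. For general $\alpha$, localization is decided by three explicit exponents. The node fraction $\alpha=s/N$ is always first-order optimal for localization. The edge fraction, which is how [1] interprets $\alpha$, can be more than five times slower.

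Section II sets up the model, and Section III recalls the procedures. Section IV states the theorems, Section V evaluates them in examples, and Section VI concludes. The proofs are in the Appendix.

## II. Formulation

We observe undirected graphs $X_1,X_2,\dots$ on $N$ nodes, with all edge indicators independent. There is an unknown set $K$ of $s$ *members* and an unknown changepoint $\kappa\ge0$. The indicator $[X_t]_{ij}$ has mean $p_1$ if $i,j\in K$ and $t>\kappa$, and mean $p_0$ otherwise. We write $\mathbb P^\kappa$ for this law and $\mathbb P^\infty$ for the law with no change. The average run length and the delay of a stopping rule are
$$\mathrm{ARL}(T)=\mathbb E^\infty T,\qquad \mathrm{EDD}(T)=\sup_\kappa\mathbb E^\kappa[T-\kappa\mid T>\kappa].$$

Throughout, $0<p_0<p_1<1$ and $0<\beta<1/2$ are fixed, $s=N^{\beta+o(1)}$, and $N\to\infty$. The values $p_0,p_1,s$ are known. We write $\Omega(1)$ for a quantity that exceeds a positive constant for all large $N$.

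Let $D_i(x)$ be the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(p_i)$, for $x\in[0,1]$. The function $\ell=D_0-D_1$ is affine and increasing. Put $I=\ell(p_1)$ and
$$\phi(c)=\max\{\beta-cD_1(x)+c\ell(x):\ cD_1(x)\le\beta\}.$$
This function is continuous, with $\phi(0)=\beta$. For $c'>c$, replacing $x$ by $(cx+(c'-c)p_1)/c'$ and using the convexity of $D_1$ gives
$$\phi(c')\ge\phi(c)+(c'-c)I.\tag{1}$$
Hence there is a unique $c^*>0$ with
$$\phi(c^*)=1-\beta.$$

To compute it, note that the strictly concave function $D_0-2D_1$ has maximum
$$R=\log\Big(\frac{p_1^2}{p_0}+\frac{(1-p_1)^2}{1-p_0}\Big)\quad\text{at}\quad x_2=\frac{p_1^2}{p_0}e^{-R}.$$
Let $\beta_2=D_1(x_2)/D_0(x_2)$. If $\beta\ge\beta_2$, then $x_2$ is feasible at $c^*$, and $c^*=(1-2\beta)/R$. Otherwise the maximizer at $c^*$ is the right endpoint $x^*\in(p_1,x_2)$ of the feasible interval, and
$$c^*D_1(x^*)=\beta,\qquad c^*D_0(x^*)=1.\tag{2}$$

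## III. Sequential Community Detection

If edge $(i,j)$ appears $y$ times in a window $(k,t]$ of length $\tau$, its log-likelihood ratio is $U_{k,t}^{(i,j)}=\tau\ell(y/\tau)$. Following [1], set
$$h(u)=\log(1-\alpha+\alpha e^u),\qquad M_{k,t}(S)=\sum_{\{i,j\}\subset S}h\big(U^{(i,j)}_{k,t}\big).$$
Maxima over $k$ run over $k\ge0$ with $1\le t-k\le m_1$.

### A. Mixture method

The mixture rule is
$$T_{\rm Mix}=\inf\{t:\max_kM_{k,t}(\{1,\dots,N\})\ge b\}.$$
It is *edge-symmetric*: it is unchanged when any one permutation of the $\binom N2$ node pairs is applied to all snapshots.

### B. Hierarchical Mixture method

Given edge scores $w_{ij}$, *peeling* starts from $S_N=\{1,\dots,N\}$. It obtains $S_{n-1}$ from $S_n$ by deleting a node of least degree
$$d_n(i)=\sum_{j\in S_n\setminus\{i\}}w_{ij},$$
and it outputs $\widehat S=S_s$. Ties are broken by an independent, uniformly random ordering of the nodes. An increasing affine change of the scores does not affect the output.

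H-Mix deletes the node whose removal leaves $M_{k,t}$ largest. This is peeling with scores $h(U_{k,t}^{(i,j)})$. If $\widehat S_{k,t}$ is the output, the rule is
$$T_{\rm H}=\inf\{t:\max_kM_{k,t}(\widehat S_{k,t})\ge b\}.$$

### C. Complexity

Updating the degrees takes $O(N)$ operations per deletion. Given the edge counts, both methods therefore cost $O(N^2)$ per window.

## IV. Theoretical Analysis for the H-Mix Method

The mixture method looks for about $s^2$ changed streams among $N^2$. A single degree looks for $s$ among $N$, so all exponents are halved. The difficulty is that peeling chooses its surviving set adaptively.

We handle this by protecting one member and one non-member from deletion. Every other node sees only the sum of its two scores to this pair. The difference of the two protected degrees is then a sum with independent random signs, plus a contribution from the community. Concentration of this sum proves success, and anti-concentration proves failure.

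**Theorem 1 (detection delay).** *Suppose $m_1\le N$ and $\liminf m_1/\log N>2c^*$.*

*(a) If $\alpha=s/N$ and $2s\log N\le b\le sN^{o(1)}$, then*
$$\mathrm{ARL}(T_{\rm H})\ge N^{s-1}/2,\qquad \mathrm{EDD}(T_{\rm H})=(c^*+o(1))\log N.$$

*(b) Every edge-symmetric rule with $\mathrm{ARL}/\log N\to\infty$ has*
$$\mathrm{EDD}\ge(2c^*-o(1))\log N.$$
*The mixture rule with $\alpha=\binom s2/\binom N2$ and $2\log N\le b\le N^{o(1)}$ attains this delay, with $\mathrm{ARL}\ge N/2$.*

Part (b) is a Bernoulli counterpart of Chan's theorem [5] and serves as our benchmark. The next result shows that replacing $h$ cannot speed up localization.

**Theorem 2 (arbitrary scores).**

*(a) For each $0<c<c^*$ there is $\epsilon>0$ such that the following holds for all large $N$. For every $\kappa$ and every real function of an edge's observations up to time $\kappa+c\log N$, peeling with this function as the score of all edges gives*
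$$\mathbb E^\kappa|\widehat S\cap K|\le sN^{-\epsilon}.$$

*(b) Take a window of $(c+o(1))\log N$ post-change snapshots, with $c>c^*$. Let $\pi_{ij}$ be the upper-tail $p$-value of the count of edge $(i,j)$. Peeling with scores $\min\{\pi_{ij}^{-1/2},\sqrt N\}$ gives $\widehat S=K$ with probability tending to one.*

The score in (b) does not use $p_1$. Its square root is modeled on the detectability score of [5].

Now let $\alpha=N^{-a+o(1)}\le1/2$ with $a\ge0$ fixed. Put $\omega(x)=\min\{c\ell(x),a\}$ and
$$\begin{aligned}
\sigma(c)&=\max\{\beta-cD_1(x)+\omega(x):\ cD_1(x)\le\beta\},\\
\nu(c)&=\max\{\tfrac12(1-cD_0(x))+\omega(x):\ cD_0(x)\le1\},\\
\delta(c)&=\max\{\omega(x):\ cD_0(x)\le2-\beta\}.
\end{aligned}$$
In units of $\alpha$, a typical member receives weight $N^\sigma$ from the community, and a typical degree fluctuates by $N^\nu$. The $s$ heaviest unchanged edges each weigh at least about $N^\delta$. They form a false community that competes for the last $s$ places. Define
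$$g(c)=\sigma(c)-\max\{\nu(c),\delta(c)\}.$$
The feasible sets are intervals that vary continuously with $c$ and with the constraint levels. In particular, $g$ is continuous.

**Theorem 3 (phase diagram).** *Apply H-Mix to a window of $\tau\ge1$ post-change snapshots, where $\tau/\log N\to c\in[0,\infty)$.*

*(a) If $g(c)>0$, then $\mathbb E|K\setminus\widehat S|\le sN^{-\Omega(1)}$. If also $\sigma(c)>a$, then $\widehat S=K$ with probability tending to one.*

*(b) If $g(c)<0$, then $\mathbb E|K\cap\widehat S|\le sN^{-\Omega(1)}$.*

Let $\underline c=\inf\{c:g(c)\ge0\}$ and $\overline c=\inf\{c:g(c)>0\}$. Both are finite, because $\sigma\ge\beta$ while $\nu,\delta\to-\infty$ as $c\to\infty$.

**Corollary 1 (localization delay).** *Let $\kappa=0$, and let $L$ be the first $t$ at which $|\widehat S_{k,t}\cap K|\ge s/2$ for some $0\le k<t$. For every $\epsilon>0$,*
$$\mathbb P^0(\underline c-\epsilon\le L/\log N\le\overline c+\epsilon)\to1.$$

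**Proposition 1 (choice of $\alpha$).**

*(i) For every $a$, $g<0$ on $[0,c^*)$.*

*(ii) If $a\ge1-\beta$ and $c>c^*$, then $g(c)$ has the sign of $\phi(c)-\delta(c)$. If $a=1-\beta$, then $g(c)>0$ and $\sigma(c)>a$ for all $c>c^*$.*

*(iii) If $\beta<\beta_2$ and $a\ne1-\beta$, then $\underline c>c^*$.*

Thus $\alpha=s/N$ gives $\underline c=\overline c=c^*$. For $\beta<\beta_2$, no other power of $N$ does.

## V. Numerical Examples

The numbers in this section are evaluations of the limiting formulas, not simulations. We take $\alpha$ to be the edge fraction, so that $a=2-2\beta$.

First let $p_0=0.3$ and $p_1=0.7$, a pair used in [1], and let $\beta=0.3$. Then $R=\log(37/21)$, $D_1(x_2)\approx0.157$, and $c^*\approx0.706$. For $c\le1.9$ we have $\phi(c)=0.3+cR$. For $c\le1.4$ we have $\delta(c)=c\log(7/3)$. These lines cross at $c\approx1.068$, and (1) gives $\phi(2)>1.4=a$. By Theorem 3 and Proposition 1, the output is not monotone in the window length.

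**Table I.** Limiting fraction of the community returned from $c\log N$ snapshots.

| $c$ | $(0,0.70]$ | $[0.71,1.06]$ | $[1.07,1.4]$ | $[2,\infty)$ |
|---|---|---|---|---|
| Fraction | 0 | 1 | 0 | 1 |

Next let $p_1\downarrow p_0$ after $N\to\infty$. Write $c=\gamma^2/I$ and $x=p_0+z(p_1-p_0)$. Then $cD_0\to\gamma^2z^2$ and $cD_1\to\gamma^2(z-1)^2$. Locally uniformly in $\gamma>0$,
$$\phi\to\begin{cases}\beta+2\gamma^2,&\gamma\le\sqrt\beta,\\ \gamma^2+2\gamma\sqrt\beta,&\gamma\ge\sqrt\beta,\end{cases}
\qquad\delta\to\min\{a,\ 2\gamma\sqrt{2-\beta}-\gamma^2\}.$$
Hence $Ic^*\to\gamma_*^2$, where $\gamma_*=1-\sqrt\beta$ for $\beta\le1/4$ and $\gamma_*=\sqrt{1/2-\beta}$ otherwise.

The limit of $\phi-\delta$ is negative on $(\gamma_-,\gamma_+)$ and positive outside its closure, where
$$\gamma_-=\frac{\sqrt{2-\beta}-\sqrt{2-4\beta}}3,\qquad
\gamma_+=\begin{cases}\sqrt{2-\beta}-\sqrt\beta,&\beta\le2/5,\\[2pt] \dfrac{\sqrt{2-\beta}+\sqrt{2-4\beta}}3,&\beta\ge2/5.\end{cases}$$
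At $\gamma_*$, its sign is that of $\sqrt{2-\beta}-1-\gamma_*$, which is the sign of $\beta-7/16$. Therefore $I\underline c$ and $I\overline c$ both tend to $\gamma_+^2$ if $\beta<7/16$, and to $\gamma_*^2$ if $\beta>7/16$. At $\beta=7/16$, the limiting localization delay jumps by a factor of $49/9$.

**Table II.** Delays in units of $(\log N)/I$, as $p_1\downarrow p_0$.

| $\beta$ | H-Mix, $\alpha=s/N$ (detection and localization) | Mixture (detection) | H-Mix, edge fraction (localization) |
|---|---|---|---|
| 0.10 | 0.468 | 0.935 | 1.128 |
| 0.25 | 0.250 | 0.500 | 0.677 |
| 0.43 | 0.070 | 0.140 | 0.353 |
| 0.45 | 0.050 | 0.100 | 0.050 |

## VI. Conclusions and Future Work

For communities of size $N^{\beta+o(1)}$ with $0<\beta<1/2$, a properly tuned dendrogram halves the delay of the mixture method at the same order of computational cost. The parameter $\alpha$ should count nodes rather than edges.

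Two questions remain open here. First, Theorems 2 and 3 concern the reported set, so they do not rule out an earlier alarm on a wrong set when the threshold is lower than in Theorem 1. Second, Theorem 2 is specific to peeling. Enumerating a few seed nodes, as in [14], may trade more computation for less delay.

## Appendix

### A. Comparing a member with a non-member

In this subsection, edges carry independent *marks* $Y_{ij}$ in a finite set. The marks have law $P$ inside $K$ and law $Q$ elsewhere, and $w_{ij}=w(Y_{ij})$.

Fix $u\in K$ and $v\notin K$, and let $O$ be the set of nodes outside $K\cup\{v\}$. For each $j\in O$, draw two independent $Q$-marks, and let an independent fair sign $\xi_j$ decide which is $Y_{uj}$ and which is $Y_{vj}$. Let $\mathcal G$ be generated by all the randomness except these signs.

Let $\widetilde S_n$ be the peeling process in which $u$ and $v$ may not be deleted. The degree of $j\in O$ involves its two marks only through $w_{uj}+w_{vj}$. Hence $(\widetilde S_n)$ is $\mathcal G$-measurable. Moreover, $S_n=\widetilde S_n$ whenever $u,v\in S_n$.

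**Lemma 1.** *Fix a real function $f$ of the marks, and put $f_j=f(Y_{uj})-f(Y_{vj})$. With probability at least $1-2N^3e^{-(\log N)^2/2}$,*
$$\Big|\sum_{j\in S_n\cap O}f_j\Big|\le\log N\Big(\sum_{j\in O}f_j^2\Big)^{1/2}$$
*for all $n$ and all $u\in S_n\cap K$, $v\in S_n\setminus K$.*

*Proof.* Condition on $\mathcal G$ and apply Hoeffding's inequality to the sum over $\widetilde S_n\cap O$. Then take a union bound over $u,v,n$. ∎

Put $\Delta=\sum_{j\in K\setminus\{u\}}|w_{uj}-w_{vj}|$, which is $\mathcal G$-measurable.

**Lemma 2.** *Fix $q>0$ and $0<\epsilon<\beta$. Suppose there are $\theta>0$ and sets of marks $A,B$ with $|w(y)-w(y')|\ge\theta$ for all $y\in A$, $y'\in B$, and*
$$Q(B)\ge q,\qquad\Lambda:=NQ(A)\ge N^\epsilon,\qquad\mathbb P(\Delta>\theta\sqrt\Lambda N^{-\epsilon})\le N^{-\epsilon}.$$
*Then $\mathbb E|\widehat S\cap K|=O(sN^{-\epsilon/8})$, uniformly in $P,Q,w$. The same conclusion holds under the single assumption $\mathbb P(\Delta>0)\le N^{-\epsilon}$.*

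*Proof.* Put $\rho=N^{-\epsilon/4}$, $n_0=\lceil\rho N\rceil$ and $r=q\rho\Lambda/8$. Call $j\in O$ *separating* if one of $Y_{uj},Y_{vj}$ lies in $A$ and the other in $B$. This property is $\mathcal G$-measurable.

*Step 1: many separating nodes survive.* By Chernoff's bound, the following holds except with probability $2\cdot3^Ne^{-2N}$. For $C\in\{A,B\}$ and all disjoint node sets $V,W$ with $W\cap K=\emptyset$ and $|V||W|Q(C)\ge16N$, at least $|V||W|Q(C)/2$ marks between $V$ and $W$ lie in $C$.

Take $W=S_{n_0}\setminus K$, so that $|W|\ge\rho N/2$. Since $\rho^2s\to\infty$, all but $\rho s$ members $u$ have at least $q\rho N/4$ marks in $B$ towards $W$. For such a $u$, let $W_u$ consist of $\lceil q\rho N/4\rceil$ of the corresponding nodes.

Since $\rho^2\Lambda\to\infty$, all but $\rho N/2$ non-members outside $W_u$ have at least $|W_u|Q(A)/2\ge r$ marks in $A$ towards $W_u$. Thus all but $2\rho sN$ pairs $(u,v)$ have at least $r$ separating nodes in $S_{n_0}$. By symmetry, a fixed pair has this property with probability $1-O(\rho)$.

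*Step 2: neither node is favored.* Fix $n\ge n_0$. Let $F_u$ be the event that $u\notin S_n$ and that $v$ is still present when $u$ is deleted. Define $F_v$ likewise. We claim that
$$|\mathbb P(F_u)-\mathbb P(F_v)|=O(\rho).\tag{3}$$

Let $\mathcal T$ be the set of $m\in(n,N]$ for which $\widetilde S_m$ has at least $r$ separating nodes. It is $\mathcal G$-measurable, and it is either empty or an interval ending at $N$. Let $F'_u\subset F_u$ require in addition that $u$ is deleted from some $S_m$ with $m\in\mathcal T$. At the deletion in $F_u$ we have $\widetilde S_m=S_m\supset S_{n_0}$. Step 1 therefore gives $\mathbb P(F_u\setminus F_u')=O(\rho)$, and similarly for $v$.

Condition on $\mathcal G$, and suppose $\mathcal T\ne\emptyset$, since otherwise $F'_u$ and $F'_v$ are both empty. Put
$$Z_m=\tfrac12\sum_{j\in\widetilde S_m\cap O}(w_{uj}-w_{vj}).$$
The degrees of $u$ and $v$ in $\widetilde S_m$ are $d_m^u+Z_m$ and $d_m^v-Z_m$, where $d^u_m,d^v_m$ are $\mathcal G$-measurable and differ by at most $\Delta$. Let $\underline d_m$ be the least degree among the other nodes, and set
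$$t_m^u=\max\{d_m^u-\underline d_m,\tfrac12(d_m^u-d_m^v)\},\qquad t_m^v=\max\{d_m^v-\underline d_m,\tfrac12(d_m^v-d_m^u)\}.$$
Then $|t_m^u-t_m^v|\le\Delta$.

If both nodes are present, $u$ is deleted exactly when $Z_m$ lies in a lower half-line with endpoint $-t_m^u$. Likewise, $v$ is deleted exactly when $Z_m$ lies in a disjoint upper half-line with endpoint $t_m^v$. The tie-breaking order decides whether the endpoints are included.

Read real sequences $(z_m)_{m\in\mathcal T}$ in decreasing order of $m$. Let $\mathcal E_u$ consist of those that visit a half-line and whose first visit is to a lower one. Define $\mathcal E_v$ with "upper" in place of "lower". Then $F_u'=\{Z\in\mathcal E_u\}$ and $F_v'=\{Z\in\mathcal E_v\}$. The set $\mathcal E_u$ is closed under subtracting a positive constant.

Suppose $z\in\mathcal E_v$ has its first visit at $m$. Then $z_m\ge t_m^v$, and $z_l\ge-t_l^u$ for all $l\ge m$. The sequence $z'=-z-\Delta-\theta$ thus has $z'_m<-t_m^u$, and $z'_l<t_l^v$ for all $l\ge m$. So $z'\in\mathcal E_u$. Since $Z$ and $-Z$ have the same conditional law,
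$$\mathbb P(F_v'\mid\mathcal G)\le\mathbb P(Z-\Delta-\theta\in\mathcal E_u\mid\mathcal G).$$

Choose $\lceil r\rceil$ separating nodes in $\widetilde S_{\min\mathcal T}$. They contribute the same signed sum $\zeta$ to every $Z_m$, with coefficients of absolute value at least $\theta/2$. Fix all other signs. By monotonicity, the event $\{Z-\Delta-\theta\in\mathcal E_u,\ Z\notin\mathcal E_u\}$ confines $\zeta$ to an interval of length $\Delta+\theta$.

Erdős's form of the Littlewood–Offord inequality [15] says that such a sum lies in any given open interval of length $\theta$ with probability at most $r^{-1/2}$. Hence
$$\mathbb P(F_v'\mid\mathcal G)-\mathbb P(F_u'\mid\mathcal G)\le(2+\Delta/\theta)/\sqrt r.$$
The same bound holds with $u$ and $v$ exchanged. The right side is $O(\rho)$ except with probability $N^{-\epsilon}$, which proves (3).

Under the alternative assumption, (3) is immediate. Given $\Delta=0$, the joint law of the scores and the tie-breaking order is invariant under exchanging $u$ and $v$.

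*Step 3: counting.* Let $k_m=|S_m\cap K|$. Let $J_n$ be the sum of $1_{F_v}-1_{F_u}$ over all pairs $u\in K$, $v\notin K$, at level $n$. Then $J_N=0$, and (3) gives $|\mathbb EJ_n|=O(\rho sN)$ for $n\ge n_0$.

Deleting a non-member from $S_m$ raises $J$ by $k_m$, and deleting a member lowers it by $m-k_m$. In both cases $J_{m-1}-J_m=mk_{m-1}-(m-1)k_m$. Therefore
$$\frac{k_n}n-\frac sN=\sum_{m=n+1}^N\frac{J_{m-1}-J_m}{m(m-1)}.$$
Summation by parts bounds the expectation of the right side by $O(\rho sN/n^2)$. For $n=\lceil\sqrt\rho N\rceil$, we obtain $\mathbb Ek_s\le\mathbb Ek_n=O(s\sqrt\rho)$. ∎

### B. Proof of Theorem 2(a)

We repeatedly use the standard estimate
$$(\tau+1)^{-1}e^{-\tau D_i(y/\tau)}\le\mathbb P(\mathrm{Bin}(\tau,p_i)=y)\le e^{-\tau D_i(y/\tau)}.\tag{4}$$
Since $\phi(c)<1-\beta$, there is $\eta>0$ such that
$$cD_1(x)\le\beta+2\eta\quad\Longrightarrow\quad c(D_0-2D_1)(x)\le1-2\beta-9\eta.\tag{5}$$
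Taking $x=p_1$ shows that $9\eta<1-2\beta$.

Let $\tau=\lfloor c\log N\rfloor$, and let the mark of an edge be its history up to time $\kappa+\tau$. The ratio $P/Q$ depends only on the post-change count $y$. Let $G$ be the set of marks with $cD_1(y/\tau)\le\beta+2\eta$. By (4) and (5),
$$P(G^c)\le N^{-\beta-2\eta+o(1)},\qquad\sum_GP^2/Q\le N^{1-2\beta-9\eta+o(1)}.$$

Put $\Pi=P+Q$. For large $N$, every set of marks $A$ satisfies
$$s\Pi(A)\ge N^{-\eta}/2\quad\Longrightarrow\quad NQ(A)\ge N^{8\eta}(s\Pi(A))^2.\tag{6}$$
Indeed, if $P(A)\ge Q(A)$, then $P(A\cap G)\ge\Pi(A)/4$, and Cauchy–Schwarz gives $P(A\cap G)^2\le Q(A)\sum_GP^2/Q$. Otherwise $\Pi(A)^2\le4Q(A)$, and we use $9\eta<1-2\beta$.

Shift $w$ so that $0$ is a $Q$-median. If $s\Pi(w\ne0)<N^{-\eta}$, the last statement of Lemma 2 applies. Otherwise put $\Psi(t)=s\Pi(|w|\ge t)$. Let $t_0>0$ be the largest $t$ with $\Psi(t)\ge N^{-\eta}$, and let $\theta$ maximize $t\Psi(t)$ on $(0,t_0]$.

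Except with probability $N^{-\eta}$, none of the values $|w_{uj}|,|w_{vj}|$ with $j\in K\setminus\{u\}$ exceeds $t_0$. After each is truncated at $t_0$, their sum has mean at most
$$\int_0^{t_0}\Psi(t)\,dt\le\frac{2st_0}N+\theta\Psi(\theta)\log N\le2\theta\Psi(\theta)\log N.$$
Here we split the integral at $t_0/N$ and used $2s/N\le\Psi(t_0)$. Markov's inequality gives
$$\mathbb P(\Delta>\theta\Psi(\theta)N^{2\eta})\le2N^{-\eta}.$$

Let $A$ be whichever of $\{w\ge\theta\}$ and $\{w\le-\theta\}$ has larger $\Pi$-measure. Let $B$ be $\{w\le0\}$ or $\{w\ge0\}$, respectively. By (6),
$$\sqrt{NQ(A)}\ge N^{4\eta}\Psi(\theta)/2\ge N^{3\eta}/2.$$
Lemma 2 now applies with $q=1/2$ and $\epsilon=\min\{\eta,\beta\}/2$. None of the bounds depends on $w$ or $\kappa$. ∎

### C. Proofs of Theorem 3, Theorem 2(b) and Corollary 1

The mark is now the count $y\in\{0,\dots,\tau\}$. Write $h=\log(1-\alpha)+\alpha w$, so that
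$$w(y)=\alpha^{-1}\log\Big(1+\frac\alpha{1-\alpha}e^{\tau\ell(y/\tau)}\Big)>0.$$
Uniformly in $x=y/\tau$,
$$Q(y)=N^{-cD_0(x)+o(1)},\quad P(y)=N^{-cD_1(x)+o(1)},\quad w(y)=N^{\omega(x)+o(1)}.\tag{7}$$
There are only $O(\log N)$ marks, so a sum over marks has the exponent of its largest term. Call $y$ *common* if $NQ(y)\ge1$, and *rare* otherwise.

By Chernoff's bound, the following hold for all $y$, except with probability $N^{-\Omega(1)}$:

- Every node has at most $2NQ(y)+\log^2N$ unchanged edges with mark $y$.
- Every non-member has at most $2sQ(y)+\log^2N$ edges into $K$ with mark $y$.

In particular, every node has at most $N^{o(1)}$ rare unchanged edges.

Common marks satisfy $\sqrt{NQ(y)}\,w(y)\le N^{\nu+o(1)}$. Apply Lemma 1 with $f=w1_{\rm common}$. For all $u\in S_n\cap K$ and $v\in S_n\setminus K$, it gives
$$\Big|d_n(u)-d_n(v)-\sum_{j\in(S_n\cap K)\setminus\{u\}}(w_{uj}-w_{vj})-e_n(u)+e_n(v)\Big|\le N^{\nu+o(1)},\tag{8}$$
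where $e_n(i)$ is the total score of the rare edges from $i$ to $S_n\cap O$. We work on these events.

*Proof of Theorem 3(a).* Here $c>0$, since $g(0)=\beta-1/2$. By (7),
$$s\,\mathbb E_Qw\le N^{\mu+o(1)},\qquad\mu=\beta+\max_x(\omega(x)-cD_0(x)).$$
For $x\ne p_1$ we have $\omega(x)-cD_0(x)\le-cD_1(x)<0\le\omega(p_1)$. At $x=p_1$, the left side is also smaller than $\omega(p_1)$. Hence $\mu<\beta+\omega(p_1)\le\sigma$.

Fix $\lambda$ with $\max\{\mu,\nu,\delta\}<\lambda<\sigma$. Call an unchanged edge *heavy* if its score exceeds $N^\lambda$, and let $H$ be the number of heavy edges. On the compact set $\{\omega\ge(\lambda+\delta)/2\}$ we have $cD_0>2-\beta$. Thus $\mathbb EH\le sN^{-\Omega(1)}$. A non-member $v$ with no heavy edge satisfies
$$e_n(v)+\sum_{j\in K}w_{vj}\le2s\,\mathbb E_Qw+N^{\lambda+o(1)}=N^{\lambda+o(1)}.$$

Choose $x$ with $cD_1(x)<\beta$ and $\beta-cD_1(x)+\omega(x)>\lambda$, and put $y=\lfloor x\tau\rfloor$. Except with probability $\exp(-N^{\Omega(1)})$, every member has at least $(s-1)P(y)/2$ edges in $K$ with mark $y$. Then
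$$\sum_{j\in K\setminus\{u\}}w_{uj}\ge N^{\lambda+\Omega(1)}\quad\text{for all }u\in K.\tag{9}$$

By (8), no member is deleted while $S_n$ contains all of $K$ and some non-member with no heavy edge. So no member is deleted while $n>s+2H$, and $|K\setminus\widehat S|\le2H$. If $\sigma>a$, we may take $\lambda>a$, and then $H=0$. ∎

*Proof of Theorem 2(b).* This score is positive and satisfies (7) with
$$\omega(x)=\tfrac12\min\{cD_0(\max(x,p_0)),1\}.$$
For this $\omega$, the exponents $\mu,\nu,\delta$ are at most $1/2$. Since $c>c^*$, some $x$ satisfies
$$cD_1(x)<\beta,\qquad c(D_0-2D_1)(x)>1-2\beta.\tag{10}$$
Such an $x$ has $\ell(x)>0$, so $x>p_0$, and (10) gives $\sigma>1/2$. The preceding argument applies with $1/2<\lambda<\sigma$ and $H=0$. ∎

*Proof of Theorem 3(b).* We first show that for each fixed $\lambda>\sigma$ and each node $i$,
$$\mathbb P\Big(\sum_{j\in K\setminus\{i\}}w_{ij}>N^\lambda\Big)\le N^{-\Omega(1)}.\tag{11}$$
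Let $i\in K$, and take $\eta>0$ small. A mark with $cD_1(y/\tau)>\beta+\eta$ occurs in the sum with probability at most $N^{-\eta+o(1)}$. The other marks contribute mean at most $N^{(\lambda+\sigma)/2}$, so Markov's inequality gives (11). The case $i\notin K$ follows because $w$ is increasing and $Q$ is stochastically smaller than $P$.

*Case 1: $\sigma<\nu$.* Choose $x$ and $\lambda$ with $cD_0(x)<1$ and
$$\sigma<\lambda<\tfrac12(1-cD_0(x))+\omega(x).$$
Let $A=\{\lfloor x\tau\rfloor\}$, and let $B$ be its complement. Then $Q(B)\ge\min\{p_0,1-p_0\}$ and $\Lambda=N^{1-cD_0(x)+o(1)}$.

The derivative of $\log(1+e^z)$ is at least $\frac12\min\{1,e^z\}$. Also, $\tau\ell(y/\tau)$ increases by a positive constant when $y$ increases by one. The scores on $A$ and $B$ are therefore separated by some $\theta\ge N^{\omega(x)-o(1)}$. By (11), $\Delta\le2N^\lambda$ except with probability $N^{-\Omega(1)}$. Lemma 2 applies.

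*Case 2: $\nu\le\sigma<\delta$.* Choose $x$ and $\lambda$ with $cD_0(x)<2-\beta$ and $\sigma<\lambda<\omega(x)$. The mark $y=\lfloor x\tau\rfloor$ is rare, since $\omega(x)>\nu$. Call an edge between two non-members a *decoy* if its mark is $y$.

Split the non-members into two halves. The number of nodes in the first half with a decoy into the second is binomial, with mean of order
$$N\min\{1,NQ(y)\}\ge sN^{\Omega(1)}.$$
So more than $s$ nodes lie on decoys, except with probability $\exp(-N^{\Omega(1)})$.

Let $v$ be the first of these nodes to be deleted, say from $S_n$. Its partner is still present, so $e_n(v)\ge N^{\lambda+\Omega(1)}$. Every $u\in\widehat S\cap K$ has $d_n(u)\ge d_n(v)$. By (8), such a $u$ either has total score above $N^\lambda$ into $K$, or has an unchanged edge with score above $N^\lambda$.

For a fixed $u$, the first event has probability $N^{-\Omega(1)}$ by (11). So does the second, because $cD_0>1$ on the compact set $\{\omega\ge(\lambda+\nu)/2\}$. Summing over $u\in K$ finishes the proof. ∎

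*Proof of Corollary 1.* The upper bound follows from Theorem 3(a). Now fix $c<\underline c$. The bound in Theorem 3(b) is uniform over $1\le\tau\le c\log N$, since otherwise a subsequence on which $\tau/\log N$ converges would contradict it. Markov's inequality and a union bound over $O(\log^2N)$ windows give $\mathbb P^0(L\le c\log N)\to0$. ∎

### D. Proof of Proposition 1

If $\phi\le a$, then $c\ell\le a$ on $\{cD_1\le\beta\}$, so $\sigma=\phi$. If $\phi>a$, moving the maximizer slightly towards $p_1$ gives an $x$ with $cD_1(x)<\beta$ and $\beta-cD_1(x)+c\ell(x)>a$. Hence $\sigma>a$. Since $\delta\le a$, the differences $\sigma-\delta$ and $\phi-\delta$ always have the same sign.

(i) For $c<c^*$, every $x$ with $cD_1(x)\le\beta$ satisfies
$$0\le\beta-cD_1(x)<\tfrac12(1-cD_0(x)).\tag{12}$$
Thus $\sigma<\nu$.

(ii) The opening observations give $\sigma>1-\beta$. At a maximizer $x$ for $\nu$, the inequality $\omega\le c\ell$ yields $2\nu\le1-cD_1(x)+\omega(x)$. If $cD_1(x)\le\beta$, this is at most $1-\beta+\sigma$. Otherwise it is at most $1+cD_0(x)-2cD_1(x)<2-2\beta$. In both cases $\nu<\sigma$, and both assertions follow.

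(iii) By (i) and continuity, it suffices to show that $g(c^*)<0$. By (2), $c^*\ell(x^*)=1-\beta$. If $a>1-\beta$, then $\sigma=1-\beta$, while a point slightly to the right of $x^*$ shows that $\delta>1-\beta$. If $a<1-\beta$, then $\sigma>a$, so $x^*$ does not attain $\sigma$. Every other feasible point satisfies (12), and hence $\sigma<\nu$. ∎

### E. Proof of Theorem 1

*Run lengths.* For a fixed set $S$, $\mathbb E^\infty e^{M_{k,t}(S)}=1$. At any one time, the H-Mix statistic therefore reaches $b$ with probability at most $m_1\binom Nse^{-b}\le N^{1-s}$. For the mixture statistic, the bound is $m_1e^{-b}\le1/N$. A bound $p$ at every time gives $\mathbb E^\infty T\ge\sum_{t\ge0}(1-tp)_+\ge1/(2p)$.

*Upper bound in (a).* Take $c>c^*$ close to $c^*$, and a post-change window of length $\tau=\lceil c\log N\rceil$. By Proposition 1(ii) and Theorem 3(a), $\widehat S=K$ with probability $1-o(1)$. Also with probability $1-o(1)$, (9) with $\lambda>1-\beta$ gives
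$$M(K)\ge-\alpha s^2+\alpha sN^\lambda/2\ge sN^{\Omega(1)}>b.$$
Disjoint post-change windows are independent of each other and of $\{T_{\rm H}>\kappa\}$. Hence $\mathrm{EDD}\le(1+o(1))\tau$.

*Lower bound in (a).* Take $\kappa=0$ and $c<c^*$. Resample the edges inside $K$ under the null law, and call the resulting statistic $M^0$. Since $w>0$,
$$M(S)\le M^0(S)+\alpha\sum_{\{i,j\}\subset K}w_{ij}.$$
The first term reaches $b-s$ for some $s$-set $S$ with probability at most $(e/N)^s$.

For all $c'\in[0,c]$ and $x\in[0,1]$,
$$\beta-c'D_1(x)+\min\{c'\ell(x),1-\beta\}<1-\beta.$$
This follows from $\phi(c')<1-\beta$ when $c'D_1(x)\le\beta$, and is immediate otherwise. By compactness and (7), the second term has mean at most $sN^{-\Omega(1)}$, uniformly over windows of length at most $c\log N$. Markov's inequality and a union bound give $\mathbb P^0(T_{\rm H}\le c\log N)\to0$.

*Lower bound in (b).* We follow the standard reduction used in [5]. Put $n_e=\binom N2$ and $s_e=\binom s2$. Take $0<c<c^*$ and $\tau=\lfloor2c\log N\rfloor$.

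Choose a finite $\Gamma\le\mathrm{ARL}(T)$ with $\Gamma/\tau\to\infty$. Some $\kappa$ satisfies
$$\mathbb P^\infty(T\le\kappa+\tau\mid T>\kappa)\le2\tau/\Gamma,$$
since otherwise $\mathbb E^\infty T\le\Gamma/2$. By edge symmetry, we may replace the community by a uniformly random set of $s_e$ changed edges. The data after $\kappa$ are independent of $\{T>\kappa\}$. It thus suffices to show that the law of the next $\tau$ snapshots is within $o(1)$ of the null law in total variation.

Let $P,Q$ be the laws of one edge over these snapshots. With $\eta$ from (5), put $G=\{cD_1(y/\tau)\le\beta+2\eta\}$. Replacing $P$ by $P'=P(\cdot\mid G)$ costs at most $s_eP(G^c)=o(1)$ in total variation. By (4) and (5),
$$\chi:=\sum P'^2/Q\le N^{2-4\beta-18\eta+o(1)}.$$
The second moment of the resulting likelihood ratio is $\mathbb E\chi^{|E\cap E'|}$, for independent uniform sets $E,E'$ of $s_e$ edges. A hypergeometric variable is dominated in convex order by the corresponding binomial [16]. This moment is therefore at most $\exp(s_e^2\chi/n_e)\to1$, as required.

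*Upper bound in (b).* Take $c>c^*$ close to $c^*$, $\tau=\lceil2c\log N\rceil$, a point $x$ satisfying (10), and $y=\lfloor x\tau\rfloor$. Let $P,Q$ be the laws of an edge count in this window, and put $Q_\alpha=(1-\alpha)Q+\alpha P$. The mixture statistic $W$ is the log-likelihood ratio of $Q_\alpha^{\otimes n_e}$ to $Q^{\otimes n_e}$.

Put $d_H^2=\sum(\sqrt{Q_\alpha}-\sqrt Q)^2$. Since $P(y)\ge2Q(y)$ for large $N$, the term at $y$ and (10) give
$$n_ed_H^2\ge\frac{n_e}{32}\min\Big\{\alpha P(y),\frac{\alpha^2P(y)^2}{Q(y)}\Big\}\ge N^{\Omega(1)}.$$
Markov's inequality for $e^{-W/2}$ yields
$$Q_\alpha^{\otimes n_e}(W<b)\le\exp(b/2-n_ed_H^2/2)\le\exp(-N^{\Omega(1)}).$$

Under this product mixture, the number of changed edges is binomial with mode $s_e$. It equals $s_e$ with probability at least $1/(n_e+1)$. Conditional on that event, $W$ has the same law as in the community model. Hence $W\ge b$ with probability $1-o(1)$ in each post-change window of length $\tau$. Independent windows give $\mathrm{EDD}\le(1+o(1))\tau$.

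Letting $c\to c^*$ in the four bounds completes the proof. ∎
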